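\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{question}{Question}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{On the existence of non-integer convolution powers of Student-type densities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Student t-process is defined at all real times because the t-distribution is infinitely divisible. We show that at large times a condition on the size of the density can replace infinite divisibility. Let $f$ be a density on $\R^d$ which has a moment of positive order and changes at most by a constant factor under unit translations and under dilations of ratio between $1/2$ and $2$. The integer convolution powers of $f$ extend to a continuous semigroup of probability densities, indexed by all sufficiently large real times, if and only if the characteristic function has an odd continuous argument outside its zeros. For $d=1$ this is always the case. Along sequences on which the integer powers are long-tailed, the first $2d$ of them determine the tails of these real powers. If the characteristic function has a Gaussian lower bound and a large enough Gaussian component is added, all times $c\ge 2d-1$ are allowed, and $2d-1$ is optimal. For the $p\times q$ matrix t-distribution, $2\le p\le q$, the infimum of the allowed non-integer times is exactly $p-1$.
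\end{abstract}

\section{Introduction}

In \cite{BV}, Berg and Vignat examined conjectures of Cufaro Petroni \cite{CP} on the random walk
\[
Z_n=X_1+\dots+X_n
\]
whose independent steps have the Student t-density
\[
f(x)=A_{d,\nu}\,(1+|x|^2)^{-\nu-d/2},\qquad x\in\R^d,\quad \nu>0 .
\]
By Grosswald's theorem \cite{Gr} this law is infinitely divisible, so that the number of steps may be any real $c>0$. Berg and Vignat proved that $f^{*c}(x)\sim cf(x)$ as $|x|\to\infty$. Infinite divisibility serves there twice, to define the process and to find its tail. It is also the setting of later work on such asymptotics \cite{WY,Ma}.

This property is fragile: an arbitrarily small change of $f$ on a bounded set can give the characteristic function a zero. For a law which is not infinitely divisible, the set of times at which a convolution power exists is known in special cases. Examples are the Wishart law, by Gindikin's theorem \cite{Gi}, and the convolution of a negative binomial law with a Bernoulli law \cite{LMM}. In free probability all large times are allowed for compactly supported laws \cite{BeV}, and indeed all $c\ge1$ \cite{NS}. We know of no classical counterpart for a general class of densities. The purpose of this paper is to give one, for densities whose tails are as regular as those of the Student law.

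Several ingredients have predecessors. Weighted convolution algebras were applied to heavy tails by Chover, Ney and Wainger \cite{CNW}. Their theorem concerns functions analytic near the closure of the range of the characteristic function, which for a density excludes $z^c$. To get past the origin we use polynomial bounds on powers, an idea which goes back to Dixmier \cite{Dx}. Lemma \ref{lem:absorb} replaces the principle of a single big jump; other forms of that principle, with one or several jumps, are studied in \cite{BBS,GPT}. Finally, the use of the sign of $c(c-1)\cdots(c-k+1)$ to exclude small exponents is familiar from Hadamard powers \cite{FH} and from Shanbhag's work on the Wishart law \cite{Sh}.

\section{Three questions about densities of Student type}

We say that a probability density $f$ on $\R^d$ is \emph{of Student type} if $\int|x|^\epsilon f(x)\,dx<\infty$ for some $\epsilon\in(0,1]$, and if there is a constant $C$ such that
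\begin{equation}\label{eq:type}
f(\lambda x+y)\le Cf(x),\qquad x\in\R^d,\quad \tfrac12\le\lambda\le2,\quad |y|\le1 .
\end{equation}
Neither symmetry nor smoothness is required, and the rate of decay may depend on the direction. The letter $C$ denotes constants which may change from line to line, and $a\asymp b$ means $C^{-1}b\le a\le Cb$.

The class contains every density $f\asymp(1+|x|)^{-a}$ with $a>d$. It contains the densities proportional to $\prod_{i=1}^k(1+|A_ix-b_i|^2)^{-a_i}$ which have a moment of positive order, and the matrix t-densities of Section \ref{sec:third}. It is stable under convolution, and a density comparable to one of its members belongs to it.

From now on $f$ is the density of the steps $X_i$, and
\[
\varphi(u)=\hat f(u)=\int e^{i\langle u,x\rangle}f(x)\,dx,\qquad \Omega=\{u:\varphi(u)\ne0\}.
\]
An \emph{admissible logarithm} is a continuous function $\psi$ on $\Omega$ such that $e^\psi=\varphi$ and $\psi(-u)=\overline{\psi(u)}$. If $\varphi$ has no zeros there is exactly one. Given $\psi$, we put $\varphi^c=e^{c\psi}$ on $\Omega$ and $\varphi^c=0$ elsewhere. Whenever the integral converges absolutely, we set
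\[
F_{c,t}(x)=\frac1{(2\pi)^d}\int e^{-i\langle u,x\rangle}\varphi^c(u)\,e^{-t|u|^2}\,du,\qquad f^{*c}=F_{c,0}.
\]
These functions are real and continuous, but they may take negative values. The Gaussian density with Fourier transform $e^{-t|u|^2}$ is denoted by $g_t$.

\begin{question}
When can the laws of the $Z_n$ be interpolated by probability laws at all large real times?
\end{question}

\begin{question}
What replaces the relation $f^{*c}\sim cf$?
\end{question}

\begin{question}
At what time do the non-integer powers begin to exist?
\end{question}

The next three sections treat these questions in turn, and the lemmas they use are proved in Section \ref{sec:lemmas}. Throughout,
\[
m=2d,\qquad w=f^{*m},
\]
and $\A$ is the Banach space of complex Borel functions $h$ with
\[
\|h\|=C_0\sup_x |h(x)|/w(x)<\infty .
\]
By Lemma \ref{lem:algebra}, the constant $C_0\ge1$ can be chosen so that $\|h*h'\|\le\|h\|\,\|h'\|$. We write $h_{>R}=h\,1_{\{|x|>R\}}$, and we say that $f$ \emph{needs at most $\kappa$ big jumps} if
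\begin{equation}\label{eq:kappa}
\lim_{R\to\infty}\|f_{>R}^{*(\kappa+1)}\|=0 .
\end{equation}
By Lemma \ref{lem:absorb}, every density of Student type needs at most $2d$ big jumps.

\section{First question: existence at large times}

The only obstruction is topological.

\begin{thm}\label{thm:exist}
For a density $f$ of Student type, the following assertions are equivalent.
\begin{enumerate}
\item[(i)] For some $c_0>0$ there is a weakly continuous family $(\mu_c)_{c\ge c_0}$ of probability measures such that $\mu_c*\mu_{c'}=\mu_{c+c'}$ and $\mu_n$ is the law of $Z_n$ for every integer $n\ge c_0$.
\item[(ii)] The function $\varphi$ has an admissible logarithm.
\end{enumerate}
More precisely, for each admissible logarithm there is $c_0$ such that, for every $c\ge c_0$, the function $f^{*c}$ is a probability density and $f^{*c}\asymp f^{*2d}$, with constants depending on $c$.
\end{thm}

\begin{proof}
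Assume (i) and fix an integer $n\ge c_0$. The function
\[
E(c,u)=\hat\mu_{n+c}(u)/\varphi(u)^n
\]
is continuous on $[0,\infty)\times\Omega$. It satisfies $E(0,u)=1$ and $E(c+c',u)=E(c,u)E(c',u)$. Hence $E(c,u)=e^{c\psi(u)}$ for a unique $\psi(u)$. Locally in $u$ and for small $c$, the number $c\psi(u)$ is the principal logarithm of $E(c,u)$, so $\psi$ is continuous. It is admissible because $E(1,u)=\varphi(u)$ and $E(c,-u)=\overline{E(c,u)}$.

Assume (ii). By Lemma \ref{lem:powers}(a), the map $c\mapsto f^{*c}$ is continuous from a half-line $(c_1,\infty)$ into $\A$. Choose an integer $n>\max(c_1,m)$. Then $f^{*n}\asymp w$ by Lemma \ref{lem:algebra}. By continuity in $\A$, there is $\eta>0$ such that $f^{*c}\asymp w$ for $n\le c\le n+\eta$.

Convolving $k$ of these functions gives $f^{*c}\asymp w^{*k}\asymp w$ for $kn\le c\le kn+k\eta$. Once $k\eta\ge n$, consecutive intervals of this form overlap, so they cover a half-line. On it $f^{*c}$ is positive and has integral $\varphi^c(0)=1$. The semigroup property is read off the Fourier transforms, and continuity in $\A$ implies weak continuity.
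\end{proof}

\begin{cor}
Let $f$ be of Student type. Assertion (i) holds if $d=1$, if $\varphi$ has no zeros, or if $\varphi\ge0$. In every case $|\varphi|^c$ is a characteristic function for all large real $c$.
\end{cor}

\begin{proof}
For $d=1$ the components of $\Omega\cap[0,\infty)$ are intervals. Choose a continuous logarithm on each, with $\psi(0)=0$, and put $\psi(-u)=\overline{\psi(u)}$. The next two cases are clear. For the last statement, apply the theorem to the density of $X_1-X_2$.
\end{proof}

Condition (ii) can fail for $d=2$. The function $(1+e^{iu_1}+e^{iu_2})/3$ has nonzero winding number on small circles around $(2\pi/3,-2\pi/3)$. Fix such a circle. The winding persists if we convolve the corresponding law with a bounded density of small support, and then mix it with a small multiple of a Student density. The result is of Student type.

The dilations in (\ref{eq:type}) cannot be omitted. To see this, put $x_j=10^{3^j}$ and $a_j=x_j^{-1/2}$ for $j\ge1$, let $a_0=1-\sum_{j\ge1}a_j>1/2$, and consider
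\[
\varphi(u)=e^{-|u|}\omega(u),\qquad \omega(u)=a_0+\sum_{j\ge1}a_je^{iux_j}.
\]
This mixture of Cauchy laws has a moment of order $1/4$ and satisfies (\ref{eq:type}) for $\lambda=1$, and $\varphi$ has no zeros. We claim that it has no non-integer power at all.

Fix $c>0$. For real $b$, let $\mu_b$ be the signed measure of mass $1$ with transform $e^{-c|u|}\omega^b$. Let $\omega_j$ be the sum of the terms of $\omega$ of index less than $j$. The binomial series gives, in the total variation norm,
\[
\omega^b=\omega_j^b+b\,a_je^{iux_j}\omega^{b-1}+o(a_j).
\]
The measure with transform $\omega_j^b$ has bounded total variation and first absolute moment $O(x_{j-1})$. For a bounded Borel set $B$, its convolution with a Cauchy law therefore gives mass $O(x_{j-1}/x_j)=o(a_j)$ to $x_j+B$. Thus $\mu_b(x_j+B)/a_j\to b\,\mu_{b-1}(B)$. If $\mu_b\ge0$ and $b\ne0$, it follows that $b>0$ and $\mu_{b-1}\ge0$. Starting from $b=c$, we see that $\mu_c\ge0$ forces $c$ to be an integer.

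\section{Second question: the asymptotic behavior}

We call a sequence $(x_n)$ with $|x_n|\to\infty$ \emph{long-tailed} if
\[
f^{*k}(x_n+y)\sim f^{*k}(x_n)\qquad\text{for all } y\in\R^d \text{ and all integers } k\ge1 .
\]
A change of variables in the convolution integral shows that the following is sufficient: for each $y$ there are linear maps $T_n\to I$ such that
\begin{equation}\label{eq:long}
x_n+y=T_nx_n,\qquad f(T_nz)/f(z)\to1\ \text{ uniformly in } z .
\end{equation}
Along a long-tailed sequence, the tail is a polynomial in time of degree at most $2d$.

\begin{thm}\label{thm:tail}
Let $f$ be of Student type, with an admissible logarithm, and let $c_0$ be as in Theorem \ref{thm:exist}, taken large enough. For $c\ge c_0$ and every long-tailed sequence,
\[
f^{*c}(x_n)\sim\sum_{k=1}^{2d}\binom ck\binom{2d-c}{2d-k}f^{*k}(x_n).
\]
\end{thm}

\begin{proof}
By Lemmas \ref{lem:absorb} and \ref{lem:powers}(a), we may apply Lemma \ref{lem:asym} with $\kappa=2d$ and $t=0$. The two sides then differ by $o(w(x_n))$, and $f^{*c}\asymp w$ by Theorem \ref{thm:exist}.
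\end{proof}

In particular, at large times the formula of Berg and Vignat does not depend on infinite divisibility.

\begin{cor}
Suppose that $f\asymp(1+|x|)^{-a}$ with $a>d$, that $f(x+y)\sim f(x)$ as $|x|\to\infty$ for each $y$, and that $\varphi$ has an admissible logarithm. Then $f^{*c}(x)\sim cf(x)$ for all large real $c$.
\end{cor}

\begin{proof}
In $\int f^{*(k-1)}(y)f(x-y)\,dy$, apply dominated convergence on the regions $|y|<|x|/2$ and $|x-y|<|x|/2$. The remaining region contributes $o(|x|^{-a})$. By induction, $f^{*k}\sim kf$ for integer $k$, so every sequence tending to infinity is long-tailed. The coefficients in Theorem \ref{thm:tail} are those of Lagrange interpolation at $0,1,\dots,2d$, and they reproduce the function $k\mapsto k$.
\end{proof}

\section{Third question: the first non-integer times}\label{sec:third}

The time $c_0$ in Theorem \ref{thm:exist} depends on $f$. After a Gaussian component is added, it can be replaced by a time which depends only on the dimension. We assume here that
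\begin{equation}\label{eq:gauss}
|\varphi(u)|\ge C^{-1}e^{-C|u|^2},\qquad u\in\R^d ,
\end{equation}
which holds for every mixture of centered Gaussian laws.

\begin{thm}\label{thm:critical}
Let $f$ be of Student type and satisfy (\ref{eq:gauss}). There is $t_0$ such that $\varphi^c(u)e^{-t|u|^2}$ is a characteristic function for all $c\ge2d-1$ and all $t\ge t_0$.

In every dimension there is such an $f$ for which $\varphi^c(u)e^{-t|u|^2}$ is not a characteristic function for any $c\in(2d-2,2d-1)$ and any $t\ge0$.
\end{thm}

\begin{proof}
The first part is Lemma \ref{lem:smooth} with $\kappa=2d$.

For the second part, let $L_1=4$ and $L_{j+1}=2^{L_j}$. Let $f$ be the density of $Y+\Lambda\zeta e_I$, where the four variables are independent and
\begin{itemize}
\item $Y$ is a Student t-vector with $8d$ degrees of freedom;
\item $e_I$ is a uniformly chosen coordinate vector;
\item $\zeta$ has a density $b(s)$ proportional to $\min(|s|,1/|s|)^{8d}$;
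\item $\Lambda=L_j$ with probability $1/L_j$ for $j\ge1$, and $\Lambda=0$ otherwise.
\end{itemize}
This law has a moment of order $1/2$. It satisfies (\ref{eq:gauss}) because $Y$ does and $P(\Lambda=0)>2/3$.

A positive diagonal matrix $D$ changes the law of $Y$, and that of $\Lambda\zeta e_I$, by a density which is bounded locally uniformly in $D$ and tends uniformly to $1$ as $D$ tends to the identity. The same is then true for their sum. Translations are controlled by the density of $Y$. Hence $f$ is of Student type, and by (\ref{eq:long}) the sequence $x_j=\sqrt{L_j}\,(1,\dots,1)$ is long-tailed.

Write $L=L_j$. With probability at least $C^{-1}L^{-2d}$, the first $2d$ steps all have $\Lambda=L$ and choose each axis twice. Given this event, the density of $Z_{2d}$ at $x_j$ is equivalent to $L^{-d}(b*b)(0)^d$. Thus
\[
w(x_j)\ge C^{-1}L^{-3d}.
\]
If $k<2d$, some axis is chosen at most once in the first $k$ steps. The corresponding coordinate of $Z_k$ is a sum of $k$ Student variables and at most one copy of $\Lambda\zeta$. The sum of the Student variables exceeds $\sqrt L/3$ in modulus with probability $O(L^{-4d})$. On $[\sqrt L/2,2\sqrt L]$, the density $\sum_iL_i^{-2}b(s/L_i)$ of $\Lambda\zeta$ is $O(L^{-4d}\log^{8d}L)$. By (\ref{eq:type}),
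\[
f^{*k}(x_j)\le CP(|Z_k-x_j|\le1)=O(L^{-4d}\log^{8d}L)=o(w(x_j)).
\]
Lemmas \ref{lem:powers}(b) and \ref{lem:asym} now give $F_{c,t}(x_j)/w(x_j)\to\binom c{2d}$ for all large $t$. This limit is negative for $2d-2<c<2d-1$. Smaller values of $t$ are excluded too, since increasing $t$ preserves positivity.
\end{proof}

For Student matrices we can locate the first non-integer times without adding a Gaussian component. Let $2\le p\le q$, and identify $\R^{pq}$ with the real $p\times q$ matrices $x$, with singular values $s_1(x)\ge\dots\ge s_p(x)$. For $\nu>0$, the matrix t-density is
\begin{equation}\label{eq:matrix}
f(x)=A_{p,q,\nu}\det(I+xx^T)^{-\nu-(p+q-1)/2}.
\end{equation}
We use two classical facts \cite{Di,Da}. First, any $k\times l$ submatrix has the $k\times l$ matrix t-density with the same $\nu$. Second,
\begin{equation}\label{eq:wishart}
\varphi(u)=C\int_{S>0}\exp\Bigl(-\tr(Suu^T)-\tfrac14\tr S^{-1}\Bigr)\det S^{-\nu-p}\,dS ,
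\end{equation}
so that the inverse Wishart law plays the role of the inverse Gamma law in \cite{BV}. Infinite divisibility of linear images of such random matrices is discussed in \cite{BP}.

\begin{thm}\label{thm:matrix}
Let $f$ be given by (\ref{eq:matrix}), with $2\le p\le q$ and $\nu>0$.
\begin{enumerate}
\item[(a)] For every $c>0$,
\[
\lim_{s_p(x)\to\infty}\frac{f^{*c}(x)}{f^{*p}(x)}=\binom cp,
\qquad\text{and}\qquad
f^{*p}(x)\asymp\prod_{i=1}^p(1+s_i(x))^{-2\nu-(p+q+1-2i)} .
\]
\item[(b)] There are $\eta>0$ and $c_0$ such that $\varphi^c$ is a characteristic function for all $c$ in $[p-1,p-1+\eta]\cup[c_0,\infty)$. It is not one for any non-integer $c\in(0,p-1)$.
\item[(c)] For all large $t$, the function $(\varphi(u)e^{-t|u|^2})^c$, $c>0$, is a characteristic function if and only if $c\in\{1,\dots,p-2\}\cup[p-1,\infty)$.
\end{enumerate}
\end{thm}

\begin{proof}
By Lemma \ref{lem:matrixsize}, $f$ is of Student type and needs at most $p$ big jumps. That lemma also gives the estimate of $f^{*p}\asymp w$. It shows that sequences with $s_p\to\infty$ are long-tailed, and that $f^{*k}=o(w)$ along them for $k<p$. By Lemma \ref{lem:matrixpowers}, we may apply Lemma \ref{lem:asym} with $\kappa=p$ for all $c>0$ and $t\ge0$. This gives
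\begin{equation}\label{eq:binom}
F_{c,t}(x)/f^{*p}(x)\to\binom cp,\qquad s_p(x)\to\infty,
\end{equation}
and proves (a).

Let $c<p-1$ be a non-integer, and put $k=\lfloor c\rfloor+2\le p$. Then $\binom ck<0$. Restrict $u$ to matrices whose last $p-k$ rows vanish, and apply (\ref{eq:binom}) to the $k\times q$ density. We find that $\varphi^ce^{-t|u|^2}$ is not a characteristic function for any $t\ge0$. This proves the negative statements in (b) and (c). The positive statement in (c) follows from Lemma \ref{lem:smooth} with $\kappa=p$, and $c_0$ is given by Theorem \ref{thm:exist}.

It remains to treat $c=p-1+\theta$ for small $\theta>0$. Write
\[
f^{*c}=f^{*(p-1)}+\theta H_\theta .
\]
By Lemma \ref{lem:matrixpowers}, $H_\theta$ converges in $\A$ to some $H_0$ as $\theta\to0$. Since $f^{*p}\asymp w$, we may exchange this limit with the one in (a), and we obtain $H_0/f^{*p}\to1/p$ as $s_p\to\infty$. Hence there is $M$ such that $H_\theta\ge0$ on $\{s_p\ge M\}$ for all small $\theta$. On $\{s_p\le M\}$ we have $f^{*(p-1)}\asymp w$ by Lemma \ref{lem:matrixsize}, while $|H_\theta|\le Cw$. So $f^{*c}$ is positive everywhere when $\theta$ is small.
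\end{proof}

\section{Lemmas for the proofs of Theorems \ref{thm:exist}--\ref{thm:matrix}}\label{sec:lemmas}

In this section $f$ is of Student type. Averaging (\ref{eq:type}) over a unit ball shows that $f$ is bounded. Iterating (\ref{eq:type}) shows that
\begin{equation}\label{eq:lower}
f(x)\ge C^{-1}(1+|x|)^{-N}
\end{equation}
for some integer $N$, which we fix.

\begin{lem}\label{lem:absorb}
For all $R\ge0$,
\[
f_{>R}^{*(m+1)}\le C\,P(|X_1|>R)\,w .
\]
\end{lem}

\begin{proof}
Among $m+1=2d+1$ vectors $x_l\in\R^d$, one is a combination of the others with small coefficients. Indeed, let $\Pi$ be the orthogonal projection of $\R^{m+1}$ onto $\{a:\sum a_lx_l=0\}$. Its trace is at least $d+1$, so $\Pi_{ii}\ge(d+1)/(2d+1)$ for some $i$. The $i$th column of $\Pi$ gives
\[
x_i=\sum_{l\ne i}a_lx_l,\qquad a_l=-\frac{\Pi_{li}}{\Pi_{ii}},\qquad
\sum_{l\ne i}a_l^2=\frac1{\Pi_{ii}}-1\le\rho^2:=\frac d{d+1}.
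\]

For $z\in\R^d$, let $E_z$ be the event that $z=\sum_{l\le m}a_lX_l$ for some coefficients with $|a_l|\le\rho$. We claim that, for every Borel set $B$,
\begin{equation}\label{eq:absorb}
P(E_z,\ Z_m+z\in B)\le CP(Z_m\in B),
\end{equation}
with $C$ independent of $z$ and $B$.

Use polar coordinates $X_l=r_l\theta_l$ and fix the directions $\theta_l$. The radii carry the weight $G(r)=\prod_lf(r_l\theta_l)r_l^{d-1}$. Divide $(0,\infty)^m$ into the boxes $\prod_l[\rho^{-k_l/2},\rho^{-(k_l+1)/2})$, $k\in\mathbb Z^m$. In each box which meets $E_z$, choose a point $r^0$ of $E_z$, with coefficients $a_l$, and put $b_l=a_lr^0_l$. Then
\[
\sum_l b_l\theta_l=z,\qquad |b_l|\le\sqrt\rho\,r_l\ \text{ throughout the box}.
\]
The translation $r\mapsto r+b$ preserves Lebesgue measure, and $\sum(r_l+b_l)\theta_l=\sum r_l\theta_l+z$. Each radius is multiplied by a number in $[1-\sqrt\rho,2]$. Hence $G(r)\le CG(r+b)$ by (\ref{eq:type}), and the translated boxes have bounded overlap. Summing over the boxes and integrating over the directions proves (\ref{eq:absorb}).

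By the first paragraph and symmetry,
\[
P\bigl(\min_l|X_l|>R,\ Z_{m+1}\in B\bigr)\le(m+1)\int_{|z|>R}P(E_z,\ Z_m+z\in B)f(z)\,dz .
\]
Together with (\ref{eq:absorb}), this gives the inequality of the lemma almost everywhere. Both sides are continuous, so it holds everywhere.
\end{proof}

We say that a smooth function $\chi$ is \emph{adapted} to a ball of radius $\delta$ if it is supported in that ball and $|\partial^\beta\chi|\le C_\beta\delta^{-|\beta|}$ for all $\beta$. The constants $C_\beta$ will never depend on the ball. The inverse Fourier transform of $\chi$ is written $\chi^\vee$.

\begin{lem}\label{lem:algebra}
We have $f^{*k}\in\A$ for all integers $k\ge1$, and $f^{*k}\asymp w$ for $k\ge m$. In particular $\A$ is a convolution algebra. It contains the Schwartz functions. If $h\in\A$, $\mu$ is a complex measure, $\chi$ is adapted to a ball of radius $\delta\le2$, and $R\ge1$, then
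\begin{gather}
\|\mu*h\|\le C\|h\|\int(1+|y|)^Nd|\mu|(y),\qquad \|\chi^\vee\|\le C\delta^{-N},\label{eq:module}\\
\|h_{>R}\|_{L^1}\le CR^{-\epsilon}\|h\|,\qquad \|h_{>R}^{*(m+1)}\|\le CR^{-\epsilon}\|h\|^{m+1}.\label{eq:trunc}
\end{gather}
\end{lem}

\begin{proof}
Restricting the convolution integral to the unit ball gives $f\le Cf^{*2}$. Lemma \ref{lem:absorb} with $R=0$ gives $f^{*(m+1)}\le Cw$. The statements about $f^{*k}$ follow, and so does $w*w\le Cw$.

Since $w\ge C^{-1}f$, (\ref{eq:lower}) gives $\|h\|\le C\sup(1+|x|)^N|h(x)|$. This covers the Schwartz functions and $\chi^\vee$. Both $f$ and $w$ satisfy (\ref{eq:type}), so
\[
w(x-y)f(y)\le C(w*f)(x)\le Cw(x).
\]
Hence $w(x-y)\le C(1+|y|)^Nw(x)$, which completes the proof of (\ref{eq:module}).

Finally, $w_{>R}\le m\,f_{>R/m}*f^{*(m-1)}$. So (\ref{eq:trunc}) follows from Markov's inequality and Lemma \ref{lem:absorb}.
\end{proof}

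\begin{lem}\label{lem:growth}
There is $K$, depending only on $f$, such that $|\hat h|\le1$, $\|h\|\le M$ and $M\ge2$ imply $\|h^{*n}\|\le(nM)^K$ for all $n\ge1$.
\end{lem}

\begin{proof}
Put $R=(nM)^L$. By (\ref{eq:trunc}) we can choose $L$, depending only on $f$, so that
\[
\|h_{>R}\|_{L^1}\le1/n,\qquad \|(nh_{>R})^{*(m+1)}\|\le1 .
\]
Then $\|(nh_{>R})^{*k}\|\le(nM)^m$ for every $k\ge1$.

The function $h_0=h-h_{>R}$ satisfies $|\hat h_0|\le1+1/n$. For $1\le j\le n$, the function $h_0^{*j}$ is supported in $|x|\le nR$, and by Plancherel's theorem its $L^2$ norm is at most $3\|h_0\|_{L^2}\le CM$. Therefore
\[
\int(1+|y|)^N|h_0^{*j}(y)|\,dy\le CM(nR)^{N+d/2}.
\]
The same bound holds for the Dirac mass, which is the case $j=0$. Now use (\ref{eq:module}) and $\binom nk\le n^k/k!$ in
\[
h^{*(n+1)}=\sum_{k=0}^n\binom nk\,h_0^{*(n-k)}*h_{>R}^{*k}*h .
\]
We obtain $\|h^{*(n+1)}\|\le CM^2(nR)^{N+d/2}(nM)^m$, which is at most a fixed power of $nM$.
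\end{proof}

Fix a smooth function $\chi_0$ with $0\le\chi_0\le1$, equal to $1$ on the unit ball and supported in the ball of radius $2$.

\begin{lem}\label{lem:local}
There are $\eta_0\in(0,1)$ and $K_1$, depending only on $f$, with the following property. Let $\|h\|\le M$, $M\ge2$, $\hat h(u_0)=1$ and $\delta=\eta_0M^{-1/\epsilon}$. Then $|\hat h-1|\le1/2$ on $B(u_0,2\delta)$. If $\chi$ is adapted to $B(u_0,\delta)$ and $\hat h^c$ denotes the principal power, then $c\mapsto(\chi\hat h^c)^\vee$ is an entire function with values in $\A$, and
\[
\|(\chi\hat h^c)^\vee\|\le CM^{K_1}
\]
uniformly for $c$ in bounded subsets of $\mathbb C$.
\end{lem}

\begin{proof}
The moment condition gives $|\hat h(u)-\hat h(u_0)|\le CM|u-u_0|^\epsilon$, which determines $\eta_0$. The function
\[
H(u)=2\chi_0\bigl((u-u_0)/\delta\bigr)\bigl(\hat h(u)-1\bigr)
\]
satisfies $|H|\le1$ and $\|H^\vee\|\le C\delta^{-N}M$. Moreover
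\begin{equation}\label{eq:series}
\chi\hat h^c=\sum_{n\ge0}\binom cn2^{-n}\chi H^n .
\end{equation}
The result follows from (\ref{eq:module}) and Lemma \ref{lem:growth}, since $\sum_n|\binom cn|2^{-n}n^K$ converges locally uniformly in $c$.
\end{proof}

To assemble these local powers we use Whitney partitions of unity \cite[Theorem 1.4.10]{Ho}. Let $\delta$ be a positive function on an open set $\Omega$, such that $|v-u|<\delta(u)$ implies $v\in\Omega$ and $\delta(v)\asymp\delta(u)$. Then $1=\sum_{k\ge1}\chi_k$ on $\Omega$, where $\chi_k$ is adapted to a ball $B(u_k,\delta(u_k))$ and these balls have bounded overlap.

Let $\A_0$ be the closed linear span in $\A$ of the functions $\sigma*f^{*k}$, where $\sigma$ is a Schwartz function and $k\ge0$ is an integer.

\begin{lem}\label{lem:powers}
(a) For each admissible logarithm there is $c_1\ge2$ such that $c\mapsto f^{*c}$ is continuous from $(c_1,\infty)$ into $\A_0$.

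(b) Under (\ref{eq:gauss}) there is $t_1>0$ such that, for $t\ge t_1$, the map $c\mapsto F_{c,t}$ is continuously differentiable from $(0,\infty)$ into $\A_0$.
\end{lem}

\begin{proof}
For $u\in\Omega$ put $M(u)=(2+\|f\|)/|\varphi(u)|$ and $\delta(u)=\eta_0M(u)^{-1/\epsilon}$. Lemma \ref{lem:local}, applied to $h=f/\varphi(u)$, gives $|\varphi(v)/\varphi(u)-1|\le1/2$ for $|v-u|\le2\delta(u)$. So there is a Whitney partition for $\delta$. With $a_k=|\varphi(u_k)|$, bounded overlap gives
\begin{equation}\label{eq:count}
\sum_ka_k^{2+d/\epsilon}\le C\sum_ka_k^2\,\delta(u_k)^d\le C\int|\varphi|^2<\infty .
\end{equation}
By the continuity of $\psi$,
\[
\chi_k\varphi^c=e^{c\psi(u_k)}\,\chi_k\,\bigl(\varphi/\varphi(u_k)\bigr)^c .
\]
By (\ref{eq:series}), the inverse transform of this function lies in $\A_0$. By Lemma \ref{lem:local}, its norm is at most $Ca_k^{c-K_1}$, locally uniformly in real $c$. The sum over $k$ therefore converges in $\A$, locally uniformly for $c>c_1=K_1+2+d/\epsilon$. The sum is a continuous function with Fourier transform $\varphi^c$. This proves (a).

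For (b), we may multiply the $k$th term by $\chi_0(u-u_k)e^{-t|u|^2}$ in place of $e^{-t|u|^2}$. The inverse transform of this factor has norm at most $C_te^{-t|u_k|^2/2}$. So the $k$th term of $F_{c,t}$ and its derivative in $c$ have norm at most
\[
C_t\,(1+|\psi(u_k)|)\,a_k^{-K_1}e^{-t|u_k|^2/2},
\]
locally uniformly in $c$. On each ball $B(u,\delta(u))$ we have $|\psi-\psi(u)|\le1$. Following the segment from $0$ to $u$ and using (\ref{eq:gauss}), we get $|\psi(u)|\le Ce^{C|u|^2}$. For large $t$ the displayed bound is thus $O(a_k^{2+d/\epsilon})$, and (\ref{eq:count}) concludes the proof.
\end{proof}

Let $\J$ be the closed linear span in $\A$ of the functions $\mu*h$, where $h\in\A$ and $\mu$ is a compactly supported complex measure of total mass $0$. It is an ideal, and we write $[h]$ for the class of $h$ in $\A/\J$. Fix a smooth compactly supported probability density $\sigma_0$. Its class is the unit $1$ of the quotient. Put $\xi=[f]-1$.

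\begin{lem}\label{lem:quotient}
Suppose that $f$ needs at most $\kappa$ big jumps. Then $\xi=\lim_{R\to\infty}[f_{>R}]$ and $\xi^{\kappa+1}=0$. Suppose also that $t\ge0$, $c_1\ge0$, and that $c\mapsto F_{c,t}$ is continuous from $(c_1,\infty)$ into $\A_0$. Then
\[
[F_{c,t}]=\sum_{k=0}^\kappa\binom ck\xi^k,\qquad c>c_1 .
\]
\end{lem}

\begin{proof}
If $h\in\A$ has compact support, then $[h]=[h*\sigma_0]=\int h$. For a general $h\in\A$ it follows that $[h]-\int h=\lim_R[h_{>R}]$, and this element is nilpotent by (\ref{eq:trunc}). For $h=f$, (\ref{eq:kappa}) gives $\xi^{\kappa+1}=0$. For $h=g_t$, (\ref{eq:lower}) gives $[g_t]=1$.

Consequently $[F_{c,t}][F_{c',t}]=[F_{c+c',t}]$, and the $(m+1)$st power of $[F_{c,t}]-1$ vanishes. The logarithm of $[F_{c,t}]$, defined by a finite series, is then additive and continuous in $c$, hence linear. At a large integer $n$ it equals $n\log(1+\xi)$. Therefore $[F_{c,t}]=\exp(c\log(1+\xi))$, which is the stated polynomial.
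\end{proof}

\begin{lem}\label{lem:asym}
Under all the hypotheses of Lemma \ref{lem:quotient}, for $c>c_1$ and every long-tailed sequence $(x_n)$,
\[
F_{c,t}(x_n)=\sum_{k=1}^\kappa\binom ck\binom{\kappa-c}{\kappa-k}f^{*k}(x_n)+o(w(x_n)).
\]
\end{lem}

\begin{proof}
Call $h\in\A$ flat if $h(x_n+y)-h(x_n)=o(w(x_n))$ for each $y$. The flat functions form a closed subspace, which contains every $f^{*k}$ and, by (\ref{eq:lower}), the Schwartz functions. If $h$ is flat and $\sigma$ is rapidly decreasing, dominated convergence gives
\begin{equation}\label{eq:flat}
(\sigma*h)(x_n)=h(x_n)\int\sigma+o(w(x_n)).
\end{equation}
Applying this to the translates of $\sigma$, we see that $\sigma*h$ is flat. So every element of $\A_0$ is flat.

Let $\ell_k(c)=\binom ck\binom{\kappa-c}{\kappa-k}$ be the Lagrange polynomials for the nodes $0,\dots,\kappa$. The function
\[
H=F_{c,t}-\ell_0(c)\sigma_0-\sum_{k=1}^\kappa\ell_k(c)f^{*k}
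\]
is flat, and it lies in $\J$ by Lemma \ref{lem:quotient}. Given $\eta>0$, choose a finite sum $\sum_i\mu_i*h_i$ of generators of $\J$ which differs from $H$ by at most $\eta w$. For $s>0$,
\[
|g_s*H|\le\Bigl(\eta g_s+\sum_i\|h_i\|\,|\mu_i*g_s|\Bigr)*w .
\]
Apply (\ref{eq:flat}) to $H$ on the left and to $w$ on the right. This gives
\[
\limsup_n\frac{|H(x_n)|}{w(x_n)}\le\eta+\sum_i\|h_i\|\,\|\mu_i*g_s\|_{L^1}.
\]
The last sum tends to $0$ as $s\to\infty$, because each $\mu_i$ has mass $0$. Since $\eta$ is arbitrary, $H(x_n)=o(w(x_n))$.
\end{proof}

\begin{lem}\label{lem:smooth}
Suppose that $f$ satisfies (\ref{eq:gauss}) and needs at most $\kappa$ big jumps, where $\kappa\ge2$. There is $t_0$ such that $F_{c,t}$ is a probability density for all $c\ge\kappa-1$ and $t\ge t_0$.
\end{lem}

\begin{proof}
We first show that, for a compactly supported measure $\mu$ of mass $0$,
\begin{equation}\label{eq:wash}
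\sup_x\frac{(|\mu*g_s|*w)(x)}{(g_s*w)(x)}\to0,\qquad s\to\infty .
\end{equation}
For $|y|\le s^{3/4}$ and $z$ in the support of $\mu$, the ratio $g_s(y-z)/g_s(y)$ tends uniformly to $1$. So $|\mu*g_s|=o(1)g_s$ on that ball. By (\ref{eq:module}), the complement of the ball contributes $O(e^{-\sqrt s/8})w(x)$ to the numerator. The denominator is at least $C^{-1}s^{-d/2}w(x)$. This proves (\ref{eq:wash}).

Convolution with $f$ or with a Gaussian density preserves positivity. It is thus enough to find one $t$ which works for all $c=\kappa-1+\theta$ with $0\le\theta\le1$. Write $F_c=F_{c,t_1}$, with $t_1$ as in Lemma \ref{lem:powers}(b). Then
\[
F_c=(1-\theta)F_{\kappa-1}+\theta H_\theta,\qquad H_\theta=F_{\kappa-1}+\frac{F_{\kappa-1+\theta}-F_{\kappa-1}}\theta .
\]
Here $F_{\kappa-1}\ge0$, and $\theta\mapsto H_\theta$ extends to a continuous map from $[0,1]$ into $\A$.

Fix $\theta\in[0,1]$. For $1\le k\le\kappa$, the polynomial $\binom ck$ is nonnegative and has a positive derivative on $[\kappa-1,\infty)$. By Lemma \ref{lem:quotient}, $[H_\theta]$ is therefore a combination of $1,\xi,\dots,\xi^\kappa$ with strictly positive coefficients. Since $[w]=(1+\xi)^m$ and $\xi^{\kappa+1}=0$, there are $\eta>0$ and $b_k\ge0$ such that
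\[
[H_\theta-3\eta w]=\sum_{k=0}^\kappa b_k\xi^k=\lim_{R\to\infty}\Bigl[\sum_{k=0}^\kappa b_k\,\sigma_0*f_{>R}^{*k}\Bigr].
\]
The functions in the last bracket are nonnegative. Hence
\[
H_\theta\ge2\eta w+\operatorname{Re}\sum_i\mu_i*h_i
\]
for some finite sum of generators of $\J$. By (\ref{eq:wash}), $H_\theta*g_s\ge\eta\,w*g_s$ for all large $s$.

For $\theta'$ near $\theta$ we have $|H_{\theta'}-H_\theta|\le\eta w$, so that $H_{\theta'}*g_s\ge0$ for the same $s$. By compactness, one value of $s$ works on all of $[0,1]$. We take $t_0=t_1+s$.
\end{proof}

In the last two lemmas $f$ is the matrix t-density (\ref{eq:matrix}). We put
\[
\tau_i(x)=1+s_i(x),\qquad V=\prod_{i=1}^p\tau_i^{p+q+1-2i},\qquad W=V^{-1}\prod_{i=1}^p\tau_i^{-2\nu}.
\]

\begin{lem}\label{lem:matrixsize}
The density $f$ is of Student type and needs at most $p$ big jumps. Every sequence with $s_p(x_n)\to\infty$ is long-tailed. Moreover
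\[
f^{*p}\asymp w\asymp W,\qquad f^{*k}\le C\tau_p^{-2}W\quad(1\le k<p),
\]
and $f^{*(p-1)}\asymp W$ on each set $\{s_p\le M\}$.
\end{lem}

\begin{proof}
We have $f\asymp\prod_i\tau_i^{-2\nu-(p+q-1)}$. Hence $f(axb+z)\asymp f(x)$ when $a$ and $b$ range over compact sets of invertible matrices and $z$ is bounded. The entries of $X_1$ are Student variables, so $f$ is of Student type.

If $s_p(x_n)\to\infty$, then $x_n+y=x_n(I+x_n^+y)$, where the right inverse $x_n^+=x_n^T(x_nx_n^T)^{-1}$ tends to $0$. Right multiplication by $I+x_n^+y$ changes all singular values by factors which tend uniformly to $1$. So (\ref{eq:long}) holds.

\emph{Reduction to probabilities.} In terms of singular values, Lebesgue measure has a density proportional to $\prod_{i<j}(s_i^2-s_j^2)\prod_is_i^{q-p}$. This is at most $\prod_is_i^{p+q-2i}$, and it is comparable to that product where $s_{i+1}\le\frac23s_i$ for all $i$. For fixed $L\ge3^p$, let
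\[
Q(x)=\{y:\ L^{-1}\le\tau_i(y)/\tau_i(x)\le L\ \text{ for all } i\}.
\]
This set has volume $\asymp V(x)$; for the lower bound, take $s_i(y)$ between $3^{p-i}\tau_i(x)$ and twice that number.

By the singular value decomposition, every $y\in Q(x)$ is of the form $axb+z$ as above. The change of variables $v\mapsto avb+z/k$ in each factor of the convolution then gives $f^{*k}(y)\asymp f^{*k}(x)$. For large $R$ it also gives $f_{>R}^{*k}(x)\le Cf_{>R/C}^{*k}(y)$. Integrating over $y\in Q(x)$, we obtain
\begin{align*}
V(x)f^{*k}(x)&\asymp P(Z_k\in Q(x)),\\
V(x)f_{>R}^{*k}(x)&\le CP\bigl(Z_k\in Q(x),\ \min_{j\le k}|X_j|>R/C\bigr).
\end{align*}

\emph{Upper bounds.} Arrange the $kp$ numbers $\tau_l(X_j)$ as $T_1\ge T_2\ge\cdots$. Removing the $i-1$ largest rank-one terms from the singular value decompositions of $X_1,\dots,X_k$ shows that $\tau_i(Z_k)\le kT_i$. So if $Z_k\in Q(x)$, there are $p$ distinct pairs $(j_i,l_i)$ such that
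\[
\tau_{l_i}(X_{j_i})\ge\tau_i(x)/(kL),\qquad i=1,\dots,p .
\]
The joint density of the singular values of $X_j$ is at most $C\prod_l(1+s_l)^{-2\nu-2l+1}$. For each choice of the pairs, the displayed event thus has probability at most $C\prod_i\tau_i(x)^{-2\nu-2(l_i-1)}$. This gives $f^{*k}\le C_kW$ for every $k$.

If $k<p$, some $l_i$ is at least $2$, and we gain the factor $\tau_p^{-2}$. If $k=p+1$, some $X_j$ does not occur in the pairs. By independence, $f_{>R}^{*(p+1)}\le CP(|X_1|>R/C)\,W$.

\emph{Lower bounds.} Let $k=p$, or let $k=p-1$ and $s_p(x)\le M$. For each $j\le k$ we require that
\[
2\tau_j(x)\le s_1(X_j)\le3\tau_j(x),\qquad s_2(X_j)\le1,
\]
and that the leading left and right singular vectors of $X_j$ can be chosen within $1/(2p)$ of the $j$th coordinate vectors. By orthogonal invariance and the density of the singular values, this event has probability at least $C^{-1}\prod_{j\le k}\tau_j(x)^{-2\nu}$.

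On this event $Z_k=aDb^T+O(1)$. Here $D$ is the diagonal matrix of the $s_1(X_j)$, and the $p\times k$ and $q\times k$ matrices $a$ and $b$ have singular values in $[1/2,3/2]$. Hence $Z_k\in Q(x)$ if $L$ is large enough, depending on $M$ in the second case. So $f^{*k}(x)\ge C^{-1}W(x)$.

Finally $C^{-1}W\le f^{*p}\le Cw\le C'W$, and the bound on $f_{>R}^{*(p+1)}$ gives (\ref{eq:kappa}) with $\kappa=p$.
\end{proof}

\begin{lem}\label{lem:matrixpowers}
The matrix t-density satisfies (\ref{eq:gauss}), and $c\mapsto f^{*c}$ is holomorphic from $\{\operatorname{Re}c>0\}$ into $\A_0$.
\end{lem}

\begin{proof}
Write $|u|_*=\sum_is_i(u)$ and $D=(I+uu^T)^{1/2}$. Restrict the integral (\ref{eq:wishart}) to the set
\[
\tfrac12D^{-1}\le S\le\tfrac12(1+1/\tr D)D^{-1}.
\]
There $S\le I$, and
\[
\tr(Suu^T)+\tfrac14\tr S^{-1}\le\tr D+1\le|u|_*+p+1 .
\]
The set has volume at least $C^{-1}(1+|u|)^{-p(p+1)}$. Hence
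\begin{equation}\label{eq:philow}
\varphi(u)\ge C^{-1}(1+|u|)^{-p(p+1)}e^{-|u|_*},
\end{equation}
which implies (\ref{eq:gauss}).

Next we continue $f$ analytically. For a complex matrix $z$,
\[
\det(I+zz^T)=\det(I+J(z)),\qquad J(z)=\begin{pmatrix}0&z\\-z^T&0\end{pmatrix}.
\]
Let $z=x+iy$ with $s_1(y)<1$, and put $B=I+J(z)$. The Hermitian part of $B$ is $I+iJ(y)\ge(1-s_1(y))I$. So $B^{-1}$ has operator norm at most $(1-s_1(y))^{-1}$, and so has $(I+J(x))B^{-1}=I-iJ(y)B^{-1}$. Thus $f$ extends holomorphically to the tube $s_1(y)<1$, and taking determinants gives
\[
|f(x+iy)|\le(1-s_1(y))^{-L}f(x)
\]
for some $L$. By Cauchy's theorem, $f(\cdot+iy)$ has Fourier transform $e^{\langle u,y\rangle}\varphi(u)$.

Given $u_0$, use its singular value decomposition to choose $y$ with
\[
s_1(y)=\frac{|u_0|}{1+|u_0|},\qquad \langle u_0,y\rangle=s_1(y)|u_0|_*\ge|u_0|_*-\sqrt p .
\]
This gives $\varphi(u_0)\le C(1+|u_0|)^Le^{-|u_0|_*}$. By (\ref{eq:philow}), the function
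\[
h=\frac{f(\cdot+iy)}{e^{\langle u_0,y\rangle}\varphi(u_0)}
\]
satisfies $\hat h(u_0)=1$ and $\|h\|\le M(u_0):=C(1+|u_0|)^{L+p(p+1)}$.

Take a Whitney partition for $\delta=\eta_0M^{-1/\epsilon}$, and let $h_k$ and $y_k$ correspond to $u_0=u_k$. Then
\[
\chi_k\varphi^c=\varphi(u_k)^c\cdot\chi_0(u-u_k)e^{-c\langle u-u_k,y_k\rangle}\cdot\chi_k\hat h_k^c .
\]
By (\ref{eq:series}), the inverse transform of this function lies in $\A_0$, since $\hat h_k$ is a smooth multiple of $\varphi$. By (\ref{eq:module}) and Lemma \ref{lem:local}, it is entire in $c$ and has norm at most $C\varphi(u_k)^{\operatorname{Re}c}M(u_k)^{K_1}$, locally uniformly in $c$. By bounded overlap, the number of points $u_k$ in a ball centered at $0$ grows polynomially with the radius. Since $\varphi$ decays exponentially, the sum over $k$ converges locally uniformly for $\operatorname{Re}c>0$.
\end{proof}

\section{Conclusion}

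For densities of Student type, the existence of convolution powers at all large real times reduces to the existence of an admissible logarithm, and on the line it is automatic. The underlying fact is that at most $2d$ big jumps matter. It makes the tails polynomial in time along long-tailed sequences. Under (\ref{eq:gauss}), it also yields the optimal threshold $2d-1$ once a Gaussian component is added.

Two points remain open. We have no explicit value for the time $c_0$ of Theorem \ref{thm:exist}. For the matrix t-distribution without a Gaussian component, we have not determined the whole set of allowed times in the bounded interval between $p-1+\eta$ and $c_0$. Theorem \ref{thm:matrix}(c) suggests that all of them are allowed.

\end{document}
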